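# An Adaptively Relaxed Approximate Linear Program That Is Nearly Optimal for Every Feature Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly relaxed approximate linear program (LRALP) is accurate when the feature vectors of a few selected states conically cover all the others. We replace this sufficient condition by one that is necessary and sufficient. To every feature space we attach an illumination number, which does not depend on the Markov decision process (MDP). Every planner must examine about this many states, even when the features represent the optimal value function exactly. Conversely, an LRALP with adaptively selected states matches this number, taken at twice the horizon, up to logarithms and a polynomial in the number of features. Its error is uniform over the states and linear in the approximation error of the features. As a consequence, small conic covers are not necessary for efficient planning, and the gap can be exponential.

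## I. Introduction

Markov decision processes are the standard model of sequential decisions under uncertainty, and in most applications they have too many states to enumerate. A common remedy, due to Schweitzer and Seidmann [SS85], is to look for the optimal value function $J^*$ in the span of $k$ basis functions chosen by the user. In this paper we determine which choices of basis functions allow planning after looking at only a few states.

The approximate linear program (ALP) of [SS85] has $k$ variables. De Farias and Van Roy [FV03] showed that its error is proportional to that of the best approximation in the span. However, the ALP has constraints at every state. Constraint generation [SP01, GKPV03] needs a factored model to find violated constraints. Constraint sampling [FV04] needs a distribution related to the unknown optimal policy.

Lakshminarayanan, Bhatnagar and Szepesvári [LBS17] found a condition on the features alone. It suffices to keep the constraints of states whose feature vectors contain all other feature vectors in their conic hull. They noted that even simple features may have no small cover, and they left the active selection of constraints as an open direction. Shariff and Szepesvári [SS20] turned such covers, called core sets, into a polynomial-time planner, and asked whether a small core set is necessary for efficient planning. Related covering assumptions are used in [ZLKB19, NO23].

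Another line of work considers the worst case over all feature maps. Planning can require exponentially many queries even when the optimal values are represented exactly [WAS21, WSG22]. For a fixed number $A$ of actions, TensorPlan [W+21] uses polynomially many queries. Its degree grows with $A$, and an approximation error $\varepsilon$ enters its guarantee as $\varepsilon^{1/A}$ (see [WSG22]). The lower bounds use specially constructed features, so they do not tell a user whether a given basis is a good one.

Our main contribution is a characterization, for every feature map, of the number of states a planner has to examine. The governing quantity is a relative of the illumination number of a convex body [Bol60], in which each state supplies a cone of light directions. We prove that it is a lower bound for all planners and that an LRALP nearly attains it. In particular, suppose any method can plan with given features to moderate accuracy under exact representation. Then the LRALP can do so with those features at any accuracy, and it tolerates approximation error. We also show that conic covers can overstate the cost exponentially, which answers the question of [SS20] in the negative.

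Pairing a halving algorithm with an adversary is a standard approach in query learning [Heg95, HPRW96], and we follow it. The new difficulty is that the obstruction is defined by exact inequalities, whereas a planner can discard a candidate only with a margin. The central step of the proof converts approximate obstructions into exact ones.

## II. Background

We consider MDPs with a finite state space $\mathcal S$, any finite number $A$ of actions, rewards $g_a(s)\in[0,1]$, transition matrices $P_a$ and discount factor $\alpha\in(0,1)$. The horizon is $H=1/(1-\alpha)$. The optimal value function $J^*$ is the unique fixed point of the operator $Tf=\max_a(g_a+\alpha P_af)$. We write $\|\cdot\|$ for the maximum norm and $\max v$ for $\max_s v(s)$.

The basis functions span a $k$-dimensional *feature space* $F\subset\mathbb R^{\mathcal S}$. We assume throughout that $F$ contains the constant function $\mathbf 1$. Let $B$ be the unit ball of $F$, and let
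$$\varepsilon=\min_{f\in F}\|f-J^*\|\le H/2 .$$

For a state $s$, define the *Bellman residual* and the *margin* by
$$E_s(f)=(Tf)(s)-f(s),\qquad m_s(v)=v(s)-\alpha\max v .$$
Both are 2-Lipschitz. The residual is convex and the margin is positively homogeneous. Since $Tw\ge Tf-\alpha\max(f-w)\mathbf 1$, we have
$$E_s(w)\ \ge\ E_s(f)+m_s(f-w)\qquad\text{for all }f,w. \tag{1}$$

Fix states $s_1,\dots,s_k$ whose feature vectors have the largest absolute determinant (a barycentric spanner [AK08]). Let $c$ be the uniform distribution on them. Cramer's rule and the identity $|x|=2x^+-x$ give, for $v\in F$,
$$\|v\|\ \le\ \sum_i|v(s_i)|\ \le\ k\Big(2\max_i v(s_i)^+-c^\top v\Big). \tag{2}$$

Besides Carathéodory's theorem, we use three facts about $k$-dimensional spaces.

- A $\sigma$-separated subset of a unit ball has at most $(1+2/\sigma)^k$ points. Hence every subset of the ball contains a $\sigma$-net of at most this size.
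- A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [Grü60].
- Every convex body $C$ satisfies $\operatorname{vol}(C-C)\le4^k\operatorname{vol}C$ [RS57].

## III. Adaptive Relaxations and Illumination

A planner knows $F$ and $\alpha$, and learns about the MDP by *examining* states. Examining $s$ reveals the rewards and transition probabilities of all actions at $s$. Each choice may depend on the earlier answers. Our algorithm uses only the numbers $g_a(s)$ and $(P_a\phi)(s)$ for the basis functions $\phi$, as in the computational model of [LBS17].

Keeping only the constraints at a set $\mathcal S_0$ of states gives the program
$$\min\{c^\top f:\ f\in F,\ \ f(s)\ge g_a(s)+\alpha(P_af)(s)\ \text{ for all }s\in\mathcal S_0\text{ and all }a\}.$$
We call it LRALP$(\mathcal S_0)$. Its constraints say that $E_s(f)\le0$ on $\mathcal S_0$.

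We say that $v\in F$ *peaks* at $s$ if $v(s)>\alpha\max v$. The functions that peak at $s$ form an open convex cone. It contains every function that attains a positive maximum at $s$.

**Definition III.1.** A state $s$ *illuminates* a point $f$ of a finite set $U\subset F$ if $f-w$ peaks at $s$ for some $w\in\operatorname{conv}U$. The set $U$ is *dark at $s$* if $s$ illuminates none of its points.

For a finite $V\subset F$, let $d(V)$ be the least $d$ such that, for each state $s$, deleting at most $d$ points makes $V$ dark at $s$. For $\theta\in(0,1]$, the *illumination number* of $F$ is
$$I(F,\alpha,\theta)=\max_V\frac{|V|}{d(V)} .$$
The maximum is over sets $V\subset B$ with at least two points and pairwise distances at least $\theta$.

Thus $I$ is small when every separated family has a state that keeps illuminating it until a sizeable fraction of the family is removed.

Darkness is preserved by taking subsets, by translation and by positive scaling. Any two distinct points can be ordered so that $\max(f-f')>0$, and then a maximizer of $f-f'$ illuminates $f$. Hence $1\le d(V)<|V|$ and $1\le I<\infty$. The number $I$ is nondecreasing in $\alpha$ and nonincreasing in $\theta$.

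## IV. Main Results

The upper bound uses the illumination number at twice the horizon and at one fixed scale:
$$I^*(F,\alpha)=I\Big(F,\ \frac{1+\alpha}2,\ \frac1{1000k^2H}\Big).$$
All constants hidden by $O(\cdot)$ are absolute.

**Theorem IV.1 (Number of states needed for planning).** *The following hold for every feature space $F$ and every $\alpha\in(0,1)$.*

*(i) Suppose that a possibly randomized planner examines at most $q$ states. Suppose also that, on every MDP with $J^*\in F$, it returns with probability at least $2/3$ a function $J$ with $\|J-J^*\|<\theta/8$. Then*
$$q\ \ge\ \tfrac23\,I(F,\alpha,\theta)-1 .$$

*(ii) For every $\delta\in(0,1]$ there is a deterministic rule, depending only on $F,\alpha,\delta$, that on every MDP examines a set $\mathcal S_0$ with*
$$|\mathcal S_0|=O\big(I^*(F,\alpha)\,k^4\log^2(2kH)\log(2kH/\delta)\big).$$
*The program LRALP$(\mathcal S_0)$ has a solution, and every solution $J_{\rm LRA}$ satisfies*
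$$\|J_{\rm LRA}-J^*\|\ \le\ 16000\,k^3H^2\varepsilon+\delta .$$

The rule does not need to know $\varepsilon$, and no extra constraint is needed to keep the program bounded. The error bound is uniform, so it also holds in every weighted 1-norm. The accuracy $\delta$ enters the count only through one logarithm.

The result has three limitations. The coefficient of $\varepsilon$ exceeds the $2H$ that [FV03] obtain for the full ALP in a weighted 1-norm. We count examined states, and we do not claim that the selection rule runs in polynomial time. Finally, like the cover condition, the characterization is uniform in the number of actions, and the MDPs in (i) may have many actions.

*Remark IV.1.* A simulator suffices for (ii). Let $m$ be the bound on $|\mathcal S_0|$ and let $\xi\le1/2$. At each examined state, replace the model by its empirical version from $O(H^2\xi^{-2}\log(2mA/\zeta))$ samples per action. By Hoeffding's inequality, with probability $1-\zeta$ the empirical residual of $J^*$ is at most $\xi$ in absolute value at all examined states. The proof uses residuals only at these states, so it applies with $\varepsilon+\xi$ in place of $\varepsilon$.

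A *local planner* receives a state and returns an action, thereby inducing a policy.

**Corollary IV.2.** *For any family of feature spaces, the following are equivalent. The polynomials are common to the family and do not depend on $A$.*

*(a) $I(F,\alpha,\theta)\le\operatorname{poly}(k,H,1/\theta)$.*

*(b) Some local planner induces a $\delta$-optimal policy on every MDP with $J^*\in F$, examining $\operatorname{poly}(k,H,1/\delta)$ states per call.*

*(c) On every MDP, an LRALP with $\operatorname{poly}(k,H)\log(2/\delta)$ adaptively examined states has uniform error $O(k^3H^2\varepsilon)+\delta$.*

*Proof.* Part (ii) of the theorem gives (a)⇒(c). A policy that is greedy for a function within $\delta/(2H)$ of $J^*$ is $\delta$-optimal, so (c)⇒(b).

Assume (b) and take $\delta=\theta/(20k)$. Simulating the induced policy for $\operatorname{poly}(k,H,1/\theta)$ steps estimates all of $J^*(s_1),\dots,J^*(s_k)$ within $2\delta$, with probability at least $2/3$. By (2), the element of $F$ with these values is within $\theta/10$ of $J^*$. Part (i) now gives (a). ∎

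The next theorem estimates the illumination number. A *conic cover* is a set of states whose feature vectors contain all feature vectors in their conic hull.

**Theorem IV.3.**

*(i) If $F$ has a conic cover with $m$ states, then $I(F,\alpha,\theta)\le m+1$.*

*(ii) If $F$ is obtained from a feature space $F_0$ by adding $j$ arbitrary basis functions, then*
$$I(F,\alpha,\theta)\le(2kH/\theta)^{O(j+1)}\,I^*(F_0,\alpha).$$

*(iii) Every feature space satisfies $I(F,\alpha,\theta)=O(256^k\,k\log(2H/\theta))$.*

*(iv) If $F$ is the space of affine functions on $\{-1,1\}^n$ and $\alpha\ge8/9$, then $I(F,\alpha,0.9)\ge\lfloor e^{n/400}\rfloor/16$.*

*Proof.* In (i)–(iii), let $V$ be as in Definition III.1 and put $d=d(V)$. For each $s$, let $U_s\subset V$ be dark at $s$ with $|V\setminus U_s|\le d$.

(i) Since $\mathbf 1\in F$, the conic coefficients sum to one. Thus every $v\in F$ attains its maximum on the cover. It follows that at most one point belongs to all the sets $U_s$ with $s$ in the cover. Hence $|V|\le md+1$.

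(ii) Put $\sigma=\theta/(128000\,k^3H^2)$. Cover the unit ball of the quotient space $F/F_0$ by at most $(1+4/\sigma)^j$ sets of diameter at most $\sigma$. One of them contains the image of a subset $V'\subset V$ with $|V'|\ge|V|(1+4/\sigma)^{-j}$.

Fix $f_1\in V'$ and apply Lemma V.1 below to $(V'-f_1)/2$. The resulting MDPs have optimal value functions that are $\theta/8$-separated and within $\sigma/8$ of $F_0$. Run the rule of Theorem IV.1(ii) with the space $F_0$ and $\delta=\theta/64$. Its error is at most $\theta/32$, so it identifies the MDP. If it examines at most $q$ states, the lemma gives $|V'|\le qd+1$. Therefore $|V|/d\le(1+4/\sigma)^j(q+1)$.

(iii) Put $\sigma=\theta/(5H)$, $\tau=8^{-k}/3$, $d'=32^kd$ and $N=k\ln(2/\sigma)/\tau$. We assume $|V|\ge2(N+1)d'$ and derive a contradiction.

For $W\subset V$ let $C(W)=\operatorname{conv}W+\sigma B$. Starting from $V$, delete at most $d'$ points whenever this multiplies the volume of $C(\cdot)$ by at most $1-\tau$. The set stays nonempty for $N+1$ steps. For nonempty sets the volume lies between $\sigma^k\operatorname{vol}B$ and $2^k\operatorname{vol}B$. So the process stops within $N$ steps, at a set $W$ with at least two points. Write $C=C(W)$.

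At some state $s_0$, the values of the members of $C$ fill an interval $[a,a+4h]$ with $4h\ge\theta+2\sigma$. Let $C^-$ and $C^+$ be the images of $C$ under homotheties of ratio $1/4$, centred at points of $C$ with values $a$ and $a+4h$. Let
$$W^+=\{f\in W:f(s_0)\ge a+3h-\sigma\}.$$
Deleting $W^+$ would remove all of $C^+$, so $|W^+|>d'$.

Let $G$ be $C^-$ shrunk by the factor $1/2$ about its centroid $z$. Take a point $u=(z+x)/2$ of $G$, with $x\in C^-$, and a linear functional $\lambda$. The halfspace $\{\lambda\ge\lambda(u)\}$ contains $(f+x)/2$ for every $f\in C^-$ with $\lambda(f)\ge\lambda(z)$. It therefore contains at least a fraction $8^{-k}/e>\tau$ of $C$. By separation and the stopping rule, $G\subset C(W\cap U_s)$ for every $s$.

Draw $v$ uniformly from $C-C$. Each $f\in W^+$ satisfies $f-v\in G$ with probability at least $32^{-k}$. Fix a $v$ for which this holds for more than $d$ points of $W^+$. Then $v(s_0)\ge2h-\sigma\ge\theta/2$.

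Let $s$ maximize $v$. One of those points $f$ lies in $U_s$, and $f-v$ is within $\sigma$ of some $w\in\operatorname{conv}U_s$. Hence $m_s(f-w)\ge\theta/(2H)-2\sigma>0$, contradicting darkness.

(iv) We use nearly orthogonal vectors, as in [DKWY20, WAS21]. By Hoeffding's inequality there are $\lfloor e^{n/400}\rfloor$ sign vectors $x$ whose pairwise inner products are at most $n/10$ in absolute value. Let $V$ consist of the functions $f_x=\langle x,\cdot\rangle/n$, which are $0.9$-separated. We may assume $|V|\ge2$.

Suppose $t$ of them satisfy $|f_x(s)|>0.4$ at a state $s$. Cauchy–Schwarz applied to their signed sum gives $0.16t^2\le t+0.1t^2$, so $t\le16$. Delete these. If $f_x$ remains and $w$ is a convex combination of the other remaining functions, then $(f_x-w)(s)\le0.8$ and $(f_x-w)(x)\ge0.9$. So $f_x-w$ does not peak at $s$. By homogeneity, the remaining set is dark at $s$. ∎

Part (i) recovers the sufficiency of conic covers. Part (ii) shows that tractability survives adding any bounded number of features. Section VI shows that small covers do not survive adding even one. By (iii), $2^{O(k)}\operatorname{polylog}(H/\delta)$ states suffice for all features.

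Part (iv) qualifies the discussion of separable bases in [LBS17]. The small cover constructed there relies on a state at which all basis functions vanish, so that span contains no positive function. Once the constant function is included, a separable basis can force every planner to examine exponentially many states.

## V. Proof of Theorem IV.1

We first prove the lower bound, by turning dark sets into MDPs.

**Lemma V.1.** *Let $V\subset B$ be finite and nonempty, with $d(V)\le d$. There are MDPs $M_f$, $f\in V$, with optimal value functions $f/4+(H/2)\mathbf 1$, having the following property. If $f$ is uniform on $V$, a planner that examines at most $q$ states of $M_f$ identifies $f$ with probability at most $(qd+1)/|V|$.*

*Proof.* For each $s$, choose a nonempty $U_s\subset V$ that is dark at $s$ and omits at most $d$ points. For $f\in U_s$, darkness says that
$$\max_{w\in\operatorname{conv}U_s}\ \min_p\ \big[(f-w)(s)-\alpha p^\top(f-w)\big]\le0,$$
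where $p$ ranges over distributions on $\mathcal S$. By the minimax theorem, a single $p=p_{s,f}$ makes the bracket nonpositive for all $w$.

Consider the action with next-state distribution $p_{s,f}$ and reward $g=f(s)-\alpha p_{s,f}^\top f$. It satisfies $g+\alpha p_{s,f}^\top w\le w(s)$ for every $w\in U_s$, with equality for $w=f$. Call the list of these actions the *default* at $s$, repeating actions so that there are $|V|$ of them.

The MDP $M_f$ uses the default at $s$ if $f\in U_s$. Otherwise all its actions stay at $s$ and pay $(1-\alpha)f(s)$. In both cases $(Tf)(s)=f(s)$, so its optimal value function is $f$. All rewards lie in $[-2,2]$. Replacing each reward $g$ by $(g+2)/4$ puts them in $[0,1]$ and gives the stated value function.

Fix the planner's random choices, and run it for at most $q$ examinations with default answers. For all but at most $qd$ choices of $f$, its run on $M_f$ is this same run. The output of that run is correct for at most one $f$. ∎

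Take $V$ attaining the illumination number. The value functions in the lemma belong to $F$ and are $\theta/4$-separated. A planner as in (i) therefore identifies $f$ with probability at least $2/3$. Thus $2/3\le(q+1)d(V)/|V|$, which proves (i).

We turn to the upper bound. Raising the discount factor lowers the margin of $v$ in proportion to $\max v$, but this may be much smaller than $\|v\|$. A linear change of variables removes the difficulty. Put
$$\alpha'=\frac{1+\alpha}2,\qquad Lv=v+\tfrac12(c^\top v)\mathbf 1,$$
and let $m'_s$ be the margin for $\alpha'$. The map $L$ sends $F$ to itself, and $\frac12\|v\|\le\|Lv\|\le\frac32\|v\|$.

**Lemma V.2.** *If $v\in F$ and $m_s(v)\le\|v\|/(4kH)$, then $m'_s(Lv)\le0$.*

*Proof.* If $\max v<0$, then $\max Lv<0$ and $m_s'(Lv)\le(1-\alpha')\max Lv<0$. Otherwise, direct calculation and (2) give
$$m'_s(Lv)=m_s(v)-\frac{2\max v-c^\top v}{4H}\le m_s(v)-\frac{\|v\|}{4kH}\le0 .\qquad∎$$

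We write $I^*=I^*(F,\alpha)$ and fix the constants
$$\Delta=\frac1{32k},\qquad\rho=\frac{\Delta}{10kH}=\frac1{320k^2H},\qquad\eta=\frac{\rho}{12kH}=\frac1{3840k^3H^2},$$
$$\ell=\lceil k\ln(1+4/\eta)\rceil+2,\qquad n=\lceil8\ell I^*\rceil,\qquad\beta=\frac1{8n}.$$

Call a function on $F$ *admissible at $s$* if it is convex, 2-Lipschitz and satisfies (1). Every possible Bellman residual at $s$ is admissible.

The next lemma is the main step. It finds a state that, whatever the MDP, either supplies a constraint violated by a trial point $y$ or rules out many candidates for $J^*$.

**Lemma V.3.** *Let $z,y\in F$ and $R>0$. Let $V\subset z+RB$ be finite and nonempty, with $\max(x-y)\ge\Delta R$ for all $x\in V$. Then there is a state $s$ such that every function $E$ admissible at $s$ satisfies at least one of the following:*

*(a) $E(y)>\eta R$;*

*(b) $|E(x)|>\eta R$ for at least $\beta|V|$ points $x\in V$.*

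*Proof.* Replacing $E$ by $E(z+R\,\cdot)/R$ preserves admissibility, so we may take $z=0$ and $R=1$.

Suppose the lemma fails. Then each state $s$ has an admissible $E_s$ with $E_s(y)\le\eta$ such that the set
$$U_s=\{x\in V:|E_s(x)|\le\eta\}$$
omits fewer than $\beta|V|$ points of $V$. By convexity and (1),
$$m_s(f-w)\le2\eta\qquad(f\in U_s,\ w\in\operatorname{conv}U_s). \tag{3}$$

Call a term of a sequence $X_1,\dots,X_n$ *isolated* if its distance from the convex hull of the other terms exceeds $\rho$. This is a symmetric form of the convex separation studied in [AMST04].

*Claim.* Let $W\subset V$ with $|W|\ge|V|/2$, and let $X_1,\dots,X_n$ be independent and uniform on $W$. Then $X_1$ is isolated with probability at most $1/4$.

*Proof of the claim.* Suppose not. The expected number of isolated terms then exceeds $n/4$. So, with probability above $1/8$, more than $n/8$ terms are isolated.

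The evaluations $v\mapsto v(s)$ lie in the dual unit ball of $F$. Hence there is a set $\mathcal S'$ of at most $(1+4/\eta)^k$ states such that each $s$ has an $s'\in\mathcal S'$ with
$$|v(s)-v(s')|\le\tfrac\eta2\|v\|\qquad(v\in F). \tag{4}$$
For fixed $s'$, the probability that at least $\ell$ terms fall outside $U_{s'}$ is at most $\binom n\ell(2\beta)^\ell\le4^{-\ell}$. Summed over $\mathcal S'$, this is at most $1/16$. So there is an outcome whose set $Y$ of isolated terms satisfies
$$|Y|>n/8,\qquad|Y\setminus U_{s'}|<\ell\quad\text{for all }s'\in\mathcal S'.$$

Fix any state $s$ and its associated $s'$. Let $f\in Y\cap U_{s'}$, and let $w$ be a convex combination of the other points of $Y\cap U_{s'}$. Then $\rho<\|f-w\|\le2$. By (3) and (4),
$$m_s(f-w)\le3\eta=\frac{\rho}{4kH}\le\frac{\|f-w\|}{4kH}.$$
Lemma V.2 gives $m'_s(Lf-Lw)\le0$. By homogeneity this remains true if $w$ also puts weight on $f$. Thus $L(Y\cap U_{s'})$ is dark at $s$ for the discount factor $\alpha'$.

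The set $\frac23LY$ lies in $B$, and its points are at least $\rho/3>1/(1000k^2H)$ apart. It has more than $\ell I^*$ points, and fewer than $\ell$ deletions make it dark at any given state. This contradicts the definition of $I^*$ and proves the claim.

We use the claim twice. Consider the convex set
$$C=\bigcap_{s\in\mathcal S}\big(\operatorname{conv}U_s+\rho B\big).$$

First take $W=V$. Given $X_1\notin C$, choose $s$ with $X_1\notin\operatorname{conv}U_s+\rho B$. With conditional probability at least $1-n\beta=7/8$, all other terms lie in $U_s$, and then $X_1$ is isolated. Hence $\Pr(X_1\notin C)\le2/7$, and so $|V\cap C|\ge|V|/2$.

Now take $W=V\cap C$. By the claim, there are $x_2,\dots,x_n\in V\cap C$ whose convex hull is within $\rho$ of at least $3|V|/8$ points of $V$. By Carathéodory's theorem, every point of this hull is a convex combination that gives weight at least $1/(k+1)$ to some $x_j$. Since $3/(8n)>\beta$, there is one $x\in\{x_2,\dots,x_n\}$ such that more than $\beta|V|$ points $f\in V$ satisfy
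$$\Big\|f-\frac{x+ku}{k+1}\Big\|\le\rho\qquad\text{for some }u\in C. \tag{5}$$

Let $s$ maximize $x-y$. At least one point $f$ satisfying (5) lies in $U_s$. Take its $u$ and put $w=(y+ku)/(k+1)$. Since $u\in C$, we have $E_s(u)\le\eta+2\rho$. Convexity then gives $E_s(w)\le\eta+2\rho$.

On the other hand, $f-w$ is within $\rho$ of $(x-y)/(k+1)$. By (1),
$$E_s(w)\ \ge\ -\eta+\frac{\Delta}{(k+1)H}-2\rho\ \ge\ 3\rho-\eta .$$
The two bounds force $\rho\le2\eta$, which is false. ∎

We now give the selection rule. It combines Lemma V.3 with the classical centre-of-gravity cutting-plane method. Start with $\mathcal S_0=\emptyset$, $z=0$ and $R=8H/\eta$. While $R>\delta$, perform the following *stage*.

1. Choose an $(\eta R/4)$-net $\mathcal N\subset z+RB$ of this ball, with at most $(1+8/\eta)^k$ points.

2. For each $i\le k$ and each threshold $t=z(s_i)+j\Delta R$, where $j$ is an integer with $|j|\le32k$, maintain the sets
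$$V=\{x\in\mathcal N:\ x(s_i)\ge t+\Delta R,\ \ |E_s(x)|\le\eta R\text{ for all }s\in\mathcal S_0\},$$
$$K=\{f\in z+RB:\ f(s_i)\le t,\ \ E_s(f)\le\eta R\text{ for all }s\in\mathcal S_0\}.$$
While $V\ne\emptyset$ and $\operatorname{vol}K\ge\operatorname{vol}(\frac{\eta R}2B)$, apply Lemma V.3 to $V$ and the centroid $y$ of $K$. Examine the resulting state and add it to $\mathcal S_0$.

3. If LRALP$(\mathcal S_0)$ has a solution, replace $z$ by one. Halve $R$.

The lemma applies in step 2 because $x(s_i)-y(s_i)\ge\Delta R$ for every $x\in V$.

We first count the examined states. In case (a) of the lemma, the new convex set $K$ excludes the old centroid, so its volume is multiplied by at most $1-1/e$. Within one loop this happens $O(k\log(2/\eta))$ times. In case (b), $|V|$ is multiplied by at most $1-\beta$. This happens at most $1+\beta^{-1}k\ln(1+8/\eta)$ times.

Thus every loop terminates, after $O(I^*k^2\log^2(2kH))$ examinations. There are $O(k^2)$ loops per stage and $O(\log(2kH/\delta))$ stages. This gives the stated bound on $|\mathcal S_0|$.

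It remains to bound the error. Choose $f_0\in F$ with $\|f_0-J^*\|\le\varepsilon$, and put $f^+=f_0+2\varepsilon H\mathbf 1$. We have $|E_s(f_0)|\le2\varepsilon$ and $E_s(f^+)=E_s(f_0)-2\varepsilon$. Hence
$$-4\varepsilon\le E_s(f^+)\le0,\qquad\|f^+-J^*\|\le3\varepsilon H. \tag{6}$$
In particular, $f^+$ is always feasible.

**Lemma V.4.** *Suppose a stage begins with $\|z-f^+\|\le R/2$ and $R\ge8\varepsilon/\eta$. From the end of its step 2 onwards, every feasible $f$ with $c^\top f\le c^\top f^+$ satisfies $\|f-f^+\|<R/4$.*

*Proof.* The feasible set only shrinks, so it suffices to consider the end of step 2. Suppose $f$ is a counterexample. Moving along the segment towards $f^+$, we may assume $\|f-f^+\|=R/4$. By (2), some $i$ satisfies
$$f^+(s_i)-f(s_i)\ge\frac R{8k}=4\Delta R .$$
One of the thresholds for this $i$ satisfies
$$f^+(s_i)-3\Delta R\le t\le f^+(s_i)-2\Delta R .$$
We show that the loop for $(i,t)$ cannot terminate, which is a contradiction.

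The ball $f+\frac{\eta R}2B$ lies in $z+RB$. Its points have value at most $t$ at $s_i$, and residual at most $\eta R$ at all examined states. So this ball stays in $K$ throughout the loop.

Let $x\in\mathcal N$ be within $\eta R/4$ of $f^+$. Then $x(s_i)\ge t+\Delta R$. By (6), $|E_s(x)|\le4\varepsilon+\eta R/2\le\eta R$ at all examined states. So $x$ stays in $V$ throughout the loop. ∎

The first stage satisfies both hypotheses, since $\varepsilon\le H$ and $\|f^+\|\le4H^2\le4H/\eta$. Whenever the lemma applies, the feasible points with $c^\top f\le c^\top f^+$ form a nonempty compact set. The program then has a solution, and the new $z$ is within $R/4$ of $f^+$. By induction, the lemma applies to every stage with $R\ge8\varepsilon/\eta$.

The last such stage has $R\le\max(2\delta,16\varepsilon/\eta)$. Hence the final program has a solution, and every solution satisfies
$$\|J_{\rm LRA}-J^*\|\le\frac\delta2+\frac{4\varepsilon}\eta+3\varepsilon H\le\delta+16000\,k^3H^2\varepsilon .$$
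This completes the proof of Theorem IV.1. ∎

## VI. Illustration

In [LBS17], the features $(1,s,s^2)$ serve as an example with no small conic cover. A multivariate version of that example separates covers from the true cost of planning.

**Model.** Let $n\ge2$. The states are the vectors $x_D\in\mathbb R^n$ that represent the uniform distributions on the nonempty sets $D\subset\{1,\dots,n\}$. The features are the $n$ coordinates and $h(x)=\|x\|_2^2$, so $k=n+1$. The coordinates alone span a feature space $F_0$, for which the $n$ point masses form a conic cover.

**Fixed selections.** Let $u_D(x)=1-\|x-x_D\|_2^2/N_D$, where $N_D\le2$ is chosen so that $\min u_D=0$. This function belongs to $F$. It equals $1$ at $x_D$ and is at most $1-1/(2n^2)$ at all other states. Therefore every conic cover contains all $2^n-1$ states.

No approximate notion of cover helps when $H\ge2n^2$. Consider the one-action MDP in which $x_D$ is absorbing and pays $g\in\{0,1\}$. Any other state $x$ pays nothing, and moves to $x_D$ with probability $u_D(x)/\alpha$ and to a zero of $u_D$ otherwise. Then $J^*=gHu_D\in F$.

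The two MDPs differ only at $x_D$. A method that examines a fixed set of states must therefore examine all $2^n-1$ of them, or else err by at least $H/2$ on some MDP with $J^*\in F$.

**Adaptive selection.** By Theorem IV.3(i) and (ii), $I^*(F,\alpha)\le\operatorname{poly}(n,H)$. Theorem IV.1 thus gives an accurate LRALP with $\operatorname{poly}(n,H)\log(2/\delta)$ states. When $J^*\in F$, Remark IV.1 shows that $A\cdot\operatorname{poly}(n,H,1/\delta,\log(A/\zeta))$ simulator calls suffice for accuracy $\delta$.

**Running time.** In this example, if $J^*\in F$ and examinations are exact, the computation can also be made polynomial. The coefficient of $h$ in $J^*$ lies in $[-2H,2H]$, as one sees by comparing two point masses with their midpoint.

Take a grid of mesh $\sigma=\delta/(10H^2)$ in this interval. For each grid point $\lambda$, find $f_\lambda\in\lambda h+F_0$ with zero residual at the point masses. This amounts to solving an MDP with $n$ states.

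For the grid point nearest the true coefficient, each of $\pm(f_\lambda-J^*)$ comes within $2\sigma$ of its maximum at a point mass. By (1), $\|f_\lambda-J^*\|\le2\sigma H$. So this candidate has residual at most $4\sigma H$ in absolute value at every state.

Examine a maximizer of each difference $f_\lambda-f_{\lambda'}$. It can be found by sorting the linear coefficients and trying each size of $D$. Return any candidate whose residuals at these states are at most $4\sigma H$ in absolute value. By (1), any two such candidates are within $8\sigma H^2$ of each other, so the output is within $\delta$ of $J^*$.

## VII. Conclusion

We have shown that one geometric quantity determines, for each feature space, how many states planning requires, and that the LRALP with adaptive state selection nearly attains it. Conic covers are one way to make this quantity small, but they can exceed it exponentially. It remains open whether the coefficient of $\varepsilon$ can be reduced to that of the full ALP, and for which features the selection rule can be implemented in polynomial time. The corresponding characterization for a bounded number of actions is also not addressed here.
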